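\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{The Condition Number Enters the Exponent: Worst-Case Complexity of Sparse Bregman Stationary Points for Separable Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of queries needed to find a Bregman stationary point of a problem with sparsity level $s$, in the worst case over the dimension and over even, supercoercive, separable kernels on $\R^n$. The objective is $L$-smooth and $l$-strongly convex relative to the kernel, and stationarity refers to a step size $\lambda$ with $\lambda L\in(0,1)$ fixed. A query returns all derivatives at a point, or the exact minimizer on a coordinate subspace and the derivatives there. For large $\kappa=L/l$ and $s\ge\kappa^2$, the complexity is $s^{\Theta(\kappa\ln\kappa)}$. The lower bound holds for all randomized algorithms, with the hyperbolic entropy as kernel. It limits the uniform global rates that are possible for Bregman gradient projection Newton pursuit (BGPNP). Already for $\kappa=2$ and step size $1/(1.0001L)$, this method can need $\Omega(s^{14})$ iterations to identify its final support in high dimension. The upper bound is attained by the variant of BGPNP with exact pursuit steps, which terminates within a number of iterations bounded in terms of $s$, $\kappa$ and $\lambda L$ alone.
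\end{abstract}

\section{Introduction}

Compressed sensing, feature selection and portfolio selection all ask for a good decision with few nonzero components. Their common model is
\begin{equation}\label{P}
\min_x f(x)\quad\text{s.t.}\quad x\in S:=\{x\in\R^n:\|x\|_0\le s\}.
\end{equation}
Since \eqref{P} is NP-hard, algorithms usually aim at a fixed point of the projected gradient map, the notion of stationarity studied by Beck and Eldar \cite{BE}. Examples are iterative hard thresholding \cite{BD}, hard thresholding pursuit (HTP) \cite{Fou} and gradient projection Newton pursuit \cite{Zhou}. Bouchot, Foucart and Hitczenko \cite{BFH} proved that HTP recovers an $s$-sparse signal in $O(s)$ iterations under a restricted isometry condition. Shen and Li \cite{SL} obtained support recovery in $O(s\kappa\ln\kappa)$ iterations under conditions on the signal, where $\kappa$ is a Euclidean condition number.

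Relative smoothness and relative strong convexity \cite{BBT,LFN} replace the squared distance by the Bregman distance $D_h$ of a kernel $h$. One assumes $lD_h\le D_f\le LD_h$ and puts $\kappa=L/l$. On convex sets, the Bregman gradient method then converges with the Euclidean factor $1-1/\kappa$, whatever the kernel and the dimension \cite{LFN}. For problem \eqref{P}, Akta\c{s} and P{\i}nar \cite{AP} developed hard thresholding with separable kernels. Chen, Han, Lv and Yao \cite{CHLY} proposed BGPNP, which follows a Bregman projection step by a Newton step. They proved that it converges, and that it does so linearly or quadratically from some unspecified iteration on. They also raised the question of global rates. \emph{How long can it take to reach the right support, if only $s$, $l$, $L$ and the step size are prescribed?}

The lower bounds that we know concern other questions. Dragomir et al.\ \cite{DTAB} and, for the entropy, Aguirre and Ostrovskii \cite{AO} showed that relatively smooth convex minimization cannot be accelerated. There the obstruction is the rate of the ordinary gradient method. Lin, Mirrokni and Woodruff \cite{LMW} proved a conditional lower bound on the extra sparsity needed to match the optimal value in sparse least squares. We show that, under a sparsity constraint, even stationarity is much harder in Bregman geometry than in Euclidean geometry.

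Our contributions are the following. Separable kernels are understood in the sense of Definition \ref{def:ker}.
\begin{enumerate}
\item[\rm(i)] Let $h$ be the hyperbolic entropy, let $\kappa>1$ and $0<\lambda\le1/L$, and let the integer $m\ge1$ satisfy
\begin{equation}\label{cond}
\Big(\frac1{\lambda L}-1\Big)\Big(\frac{\kappa}{\kappa-1}\Big)^{m-1}<\kappa-1 .
\end{equation}
For $s>m$ and in high dimension, every randomized algorithm needs $\lfloor(s-1)/m\rfloor^m$ queries to find even an approximate $\lambda$-stationary point (Theorem \ref{th:low}). For fixed $\lambda L<1$ one can take $m\sim\kappa\ln\kappa$.

\item[\rm(ii)] If the step size of BGPNP satisfies \eqref{cond}, the method can need $\Omega(s^m)$ iterations to identify its final support. This happens on smooth instances whose kernel is strongly convex with a Lipschitz gradient, as in \cite{CHLY} (Theorem \ref{th:bgpnp}).

\item[\rm(iii)] For every separable kernel and $\lambda<1/L$, the variant of BGPNP with exact pursuit steps reaches a $\lambda$-stationary point in a number of iterations bounded independently of the kernel, the dimension and the objective (Theorem \ref{th:up}). For fixed $\lambda L$, large $\kappa$ and $s\ge\kappa^2$, the two bounds give the complexity $s^{\Theta(\kappa\ln\kappa)}$ (Theorem \ref{th:main}).
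\end{enumerate}

The lower bound uses two classical ideas: nested scales that restart one another, as in the Klee--Minty cube \cite{KM}, and a randomly placed chain that is revealed one link per query \cite{NY,CDHS}. The work lies in realizing them with a fixed relative condition number. A large coordinate can switch a smaller one off if their mirror images differ by a factor of about $1+1/\kappa$, and about $\kappa\ln\kappa$ such factors fit into a range of ratio $\kappa$. The upper bound shows that a separation of this order is also necessary.

Section 2 fixes the setting. Section 3 constructs the hard instances, and Section 4 derives the lower bounds. Section 5 proves the upper bound.

\section{Preliminaries}

For $W\subseteq\{1,\dots,n\}$, let $\R^n_W=\{x:\supp(x)\subseteq W\}$. The unit vectors are $\mathbf e_i$, and $\phi^*$ is the convex conjugate of $\phi$. For a differentiable function $g$, put $D_g(u,x)=g(u)-g(x)-\langle\nabla g(x),u-x\rangle$.

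\subsection{Separable Kernels}

\begin{definition}[Separable kernel]\label{def:ker}
A separable kernel is a function $h(x)=\sum_i\phi(x_i)$, where $\phi:\R\to\R$ is even, strictly convex and $C^1$, with $\phi(0)=0$ and $\phi'(\R)=\R$. For $0<l\le L$, the class $\F_h(l,L)$ consists of the $C^1$ functions $f$ with $lD_h\le D_f\le LD_h$ on $\R^n\times\R^n$.
\end{definition}

The conjugate $\phi^*$ is even and strictly increasing on $[0,\infty)$, and $(\phi^*)'=(\phi')^{-1}$. We will often use
\begin{equation}\label{conj}
D_\phi(0,\xi)=\phi^*(\phi'(\xi)),\qquad \beta\phi^*(y)\le\phi^*(\beta y)\quad(\beta\ge1).
\end{equation}
Every $f\in\F_h(l,L)$ is strictly convex and coercive. Hence it has a unique minimizer $z(W)$ on $\R^n_W$.

The \emph{hyperbolic entropy} \cite{GHS}, which is used in sparse recovery \cite{WR}, is given by $\phi(\xi)=\xi\arsinh\xi-\sqrt{1+\xi^2}+1$. It satisfies
\[
\phi'(\xi)=\arsinh\xi,\qquad\phi''(\xi)=(1+\xi^2)^{-1/2},\qquad\phi^*(y)=\cosh y-1 .
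\]

\subsection{Stationary Points and Queries}

\begin{definition}[Residual]
For $x\in S$ and $\lambda>0$, let
\begin{equation}\label{res}
r_\lambda(x)=\max_{u\in S}\Big\{\langle\nabla f(x),x-u\rangle-\frac1\lambda D_h(u,x)\Big\}\ge0 .
\end{equation}
A maximizer is called a Bregman projection step from $x$. The point $x$ is $\lambda$-stationary if $r_\lambda(x)=0$.
\end{definition}

This is the stationarity of \cite{CHLY} with the constant $\lambda$ prescribed. Without that requirement, every $z(W)$ with $\|z(W)\|_0=|W|=s$ would qualify. The next lemma collects standard facts.

\begin{lemma}\label{lem:basic}
Let $h$ be a separable kernel, $f\in\F_h(l,L)$, $x\in S$ and $p=\nabla h(x)-\lambda\nabla f(x)$.
\begin{enumerate}
\item[\rm(i)] The Bregman projection steps $u$ are obtained by keeping $s$ entries of $\nabla h^*(p)$ with the largest $|p_i|$. They satisfy
\[
f(u)\le f(x)-r_\lambda(x)-(1/\lambda-L)D_h(u,x).
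\]
\item[\rm(ii)] If $x=z(W)$ for some $W$, then $f(x)-\min_Sf\le sl\,\phi^*(\|\nabla f(x)\|_\infty/l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Problem \eqref{res} amounts to maximizing $\langle p,u\rangle-h(u)$, whose maximum on $\R^n_\Gamma$ is $\sum_{i\in\Gamma}\phi^*(p_i)$. The inequality restates $D_f(u,x)\le LD_h(u,x)$.

(ii) Let $g=\nabla f(x)$, so that $g_W=0$. For $u\in S$ we have $f(u)-f(x)\ge\sum_{j\in\supp(u)\setminus W}(g_ju_j+l\phi(u_j))$. Each term is at least $-l\phi^*(g_j/l)$.
\end{proof}

\begin{definition}[Queries]
A point query at $x\in\R^n$ returns $f(x)$ and all existing derivatives of $f$ at $x$. A subspace query at an index set $W$ of any size returns $z(W)$ and the answer to the point query at $z(W)$. An algorithm knows $h,n,s,l,L,\lambda$, makes adaptive and possibly random queries, and outputs a point of $S$. Its computations are unrestricted.
\end{definition}

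Replacing $(f,\lambda)$ by $(f/L,\lambda L)$ divides the residual by $L$ and preserves the projection steps. \emph{We therefore assume $L=1$ and $l=1/\kappa$ from now on, except in the statements of theorems and in remarks.}

\section{Construction of the Hard Instances}

In this section $h$ is the hyperbolic entropy, and $\kappa>1$, $\lambda\le1$ and $m$ satisfy \eqref{cond}. Constants in $O(\cdot)$ depend only on $\kappa,\lambda,m$.

\subsection{Derivative Profiles}

Each partial derivative of the objective will follow one of three profiles on a logarithmic scale. The profile $\psi$ keeps a coordinate small. The profile $\psi_\ell$ makes it large but is indistinguishable from $\psi$ near the origin. The profile $\hat\psi_\ell$ makes it large and also shows a large gradient at the origin.

\begin{lemma}\label{lem:prof}
There are numbers $1/\kappa<a<A<1$, $0<\delta<1/2$ and $1+3\delta\le b_1<\dots<b_{m+1}$, and $C^\infty$ functions $\psi,\psi_\ell,\hat\psi_\ell$ $(1\le\ell\le m)$ with derivatives in $[a,A]$, such that:
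\begin{enumerate}
\item[\rm(i)] $\psi_\ell=\psi$ outside $[\delta,b_{\ell+1}-2\delta]$, and $\hat\psi_\ell(v)=\psi_\ell(v)$ for $|v|\ge b_1-2\delta$;
\item[\rm(ii)] $\psi_\ell(b_\ell)=\hat\psi_\ell(b_\ell)=0$, and the zero $b_0$ of $\psi$ satisfies $|b_0-1|\le\delta$;
\item[\rm(iii)] $\lambda\hat\psi_\ell(0)\le-(1+3\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $a$ close to $1/\kappa$, $A$ close to $1$, $b_1$ slightly above $1/(\lambda A)$ and $q$ slightly above $A/(A-a)$. Put $b_\ell=1+(b_1-1)q^{\ell-1}$. By \eqref{cond}, these choices can be made so that $b_m<A/a$. The choice of $q$ gives
\begin{equation}\label{sep}
A(b_{\ell+1}-b_\ell)>a(b_{\ell+1}-1).
\end{equation}
Choose $\mu$ and $b$ with $1/(\lambda A)<\mu<b_1$ and $b_m<b<A/a$. Define
\begin{align*}
P(v)&=\min\{A(v-1),\,a(v-1)\},\\
P_\ell(v)&=\min\big\{P(v),\,\max\{a(v-b),A(v-b_\ell)\}\big\},\\
\hat P_\ell(v)&=\min\big\{P_\ell(v),\,\max\{av,Av\}-A\mu\big\}.
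\end{align*}
These functions are piecewise linear with slopes $a$ and $A$.

For $v\le(A-ab)/(A-a)$, which is a positive number, we have $a(v-b)\ge A(v-1)$, and so $P_\ell=P$. By \eqref{sep}, $A(v-b_\ell)\ge a(v-1)$ from some point below $b_{\ell+1}$ onwards, and there again $P_\ell=P$. Since $1<b_\ell<b$, we have $P_\ell(v)=A(v-b_\ell)$ near $b_\ell$.

Next, $P_\ell(\mu)<0$, so $P_\ell(v)<A(v-\mu)$ for $v\ge\mu$. For $v\le-\mu$,
\[
av-A\mu-P_\ell(v)=(A-a)|v|-A\mu+A\ge A-a\mu>0 .
\]
Thus $\hat P_\ell(v)=P_\ell(v)$ for $|v|\ge\mu$. Finally, $\lambda\hat P_\ell(0)=-\lambda A\mu<-1$.

Choose $\delta$ small compared with all these margins, and convolve the three functions with one even mollifier of sufficiently small radius. This preserves the bounds on the slopes, and it does not change a function at a point around which it is affine. Hence (i)--(iii) hold.
\end{proof}

\subsection{The Objective Function}

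Let $s>m$ and $B=\lfloor(s-1)/m\rfloor$. Consider the complete ordered $B$-ary tree with $m$ generations below the root. Number its nodes $0,1,\dots,N$ in depth-first preorder, so that $B^m\le N\le s^m$. Let $\ell(j)$ be the height of node $j$, equal to $1$ for leaves and to $m$ for the children of the root. Node $j\ge1$ owns the coordinate $x_j$.

Put $t=C_0\ln s$, where $C_0$ is a sufficiently large constant depending on $\kappa,\lambda,m$. Then $t$ is as large, and $N^2te^{-\delta t/2}$ is as small, as we wish, uniformly in $s$. Let
\[
X_\ell=e^{(b_\ell-\delta)t},\qquad Y_\ell=e^{(b_\ell-2\delta)t},\qquad Q=X_{m+1}\ge s,\qquad n\ge5QN^2 .
\]
For a profile $\Psi$, define
\[
v(\xi)=\frac{\arsinh\xi}{t},\qquad I[\Psi](\xi)=t\int_0^\xi\Psi(v(\zeta))\,d\zeta .
\]
Then $I[\Psi]''(\xi)=\Psi'(v(\xi))\,\phi''(\xi)$.

Fix a $C^\infty$ function $\theta:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The \emph{switch} of node $j\ge1$ is $\theta_j(x)=\theta(x_j/X_{\ell(j)})$, and $\theta_0=1$. If $i$ is the parent of $j$, let
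\[
E_j=\theta_i\prod_{i'\text{ a later sibling of }i}(1-\theta_{i'}).
\]
Siblings have the same $E_j$, and $E_j=1$ for the children of the root. Set
\begin{align*}
U(x)&=\sum_{j=1}^NE_j(x)\Big(I[\psi_{\ell(j)}-\psi](x_j)+\theta_{j-1}(x)\,I[\hat\psi_{\ell(j)}-\psi_{\ell(j)}](x_j)\Big),\\
f_0(x)&=\sum_{i=1}^nI[\psi](x_i),\qquad Z(x)=\sum_{i=1}^n\theta(x_i),\qquad\chi=1-\theta(Z/Q).
\end{align*}
The objective is
\begin{equation}\label{f}
f=f_0+\chi U .
\end{equation}
At a given point $x$, the profile of coordinate $j\le N$ is the convex combination
\[
\Psi_j=(1-E_j)\psi+E_j(1-\theta_{j-1})\psi_{\ell(j)}+E_j\theta_{j-1}\hat\psi_{\ell(j)},
\]
with the coefficients evaluated at $x$. For $j>N$ we put $\Psi_j=\psi$.

The following lemma shows that the switches cost almost no curvature.

\begin{lemma}\label{lem:class}
The function $f$ is $C^\infty$ and belongs to $\F_h(1/\kappa,1)$. Moreover,
\begin{equation}\label{grad}
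|\partial_if(x)-t\Psi_i(v(x_i))|\le1\qquad(x\in S,\ 1\le i\le n).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda=\nabla^2h(x)^{-1/2}=\operatorname{diag}((1+x_i^2)^{1/4})$. We call $\Lambda\nabla g$ and $\Lambda\nabla^2g\,\Lambda$ the weighted derivatives of a function $g$. They obey the product rule. For the first claim it suffices to show that the weighted Hessian of $f$ has its spectrum in $[1/\kappa,1]$.

A switch with threshold $X$ varies only on $[X,2X]$. Its derivative is $O(X^{-1})$, and its weighted first and second derivatives are $O(X^{-1/2})$ and $O(X^{-1})$.

By Lemma \ref{lem:prof}(i), each function $I[\cdot]$ in $U$ has a derivative of size $O(t)$ supported in $[-Y,Y]$. Here $Y=Y_{\ell(j)+1}$ for the first kind and $Y=Y_1$ for the second. Its value is therefore $O(tY)$, and its weighted first derivative is $O(tY^{1/2})$.

Each of the $2N$ terms of $U$ is such a function of $x_j$, multiplied by factors $\theta_i$ or $1-\theta_i$ with $i\ne j$. No variable occurs in more than two factors, and every threshold in the term satisfies $X\ge e^{\delta t}Y$. Separating the terms in which a switch is differentiated, we obtain
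\begin{align*}
\partial_i(f_0+U)&=t\Psi_i(v(x_i))+O(Nte^{-\delta t}),\\
\Lambda\nabla^2(f_0+U)\Lambda&=\operatorname{diag}\big(\Psi_i'(v(x_i))\big)+\mathcal E .
\end{align*}
The matrix $\mathcal E$ is supported on an $N\times N$ block and has entries $O(Nte^{-\delta t/2})$. Near a point of $S$ we have $Z\le s\le Q$ and $\chi=1$. This proves \eqref{grad}.

It remains to include $\chi$. Since $\theta\ge0$, Taylor's formula gives $(\theta')^2\le2\|\theta''\|_\infty\theta$. Hence $\|\Lambda\nabla Z\|^2=O(Z)$. The weighted Hessian of $Z$ is diagonal with entries $O(1)$, and the derivatives of $\chi$ vanish unless $Z\le2Q$. So the weighted gradient and Hessian of $\chi$ have norms $O(Q^{-1/2})$ and $O(Q^{-1})$. The estimates above also give $|U|=O(NtY_{m+1})$ and $\|\Lambda\nabla U\|=O(N^2tY_{m+1}^{1/2})$. Now
\[
\nabla^2f=(1-\chi)\nabla^2f_0+\chi\nabla^2(f_0+U)+U\nabla^2\chi+\nabla\chi\nabla U^T+\nabla U\nabla\chi^T,
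\]
and $Y_{m+1}/Q=e^{-\delta t}$. Thus $\Lambda\nabla^2f\,\Lambda$ is within $O(N^2te^{-\delta t/2})$, in spectral norm, of a diagonal matrix with entries in $[a,A]\subset(1/\kappa,1)$.
\end{proof}

\subsection{Location of the Stationary Points}

We next show that every approximate stationary point uses the last node of the tree.

\begin{lemma}\label{lem:last}
If $x\in S$ and $r_\lambda(x)\le1$, then $x_N\ne0$.
\end{lemma}

\begin{proof}
Let $g=\nabla f(x)$ and $i\in\supp(x)$. Taking $u=x-\lambda g_i\mathbf e_i$ in \eqref{res} and using $\phi''\le1$, we get $\lambda g_i^2/2\le1$. By \eqref{grad} and $\Psi_i'\ge a$, it follows that
\begin{equation}\label{near}
v(x_i)\text{ is within }\delta/2\text{ of the zero of }\Psi_i\qquad(i\in\supp(x)).
\end{equation}

Call node $j$ \emph{active} if $\theta_j(x)=1$, and \emph{enabled} if $E_j(x)=1$. We claim that all $\theta_j(x)$ and $E_j(x)$ are $0$ or $1$, and that a node $j\ge1$ is active exactly when it is enabled and $x_j\ne0$. Proceed downwards from the root, so that $E_j(x)\in\{0,1\}$ is already known. If $x_j=0$, then $\theta_j(x)=0$. If $x_j\ne0$ and $E_j(x)=1$, then $\Psi_j$ vanishes at $b_{\ell(j)}$, and \eqref{near} gives $x_j\ge2X_{\ell(j)}$. If $x_j\ne0$ and $E_j(x)=0$, then $\Psi_j=\psi$, and \eqref{near} gives
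\begin{equation}\label{small}
0<x_j\le e^{(1+2\delta)t}\le X_1 ,
\end{equation}
so $\theta_j(x)=0$. This proves the claim. The bound \eqref{small} also holds for every $j>N$ in $\supp(x)$.

At each height, at most one node has enabled children. Indeed, below the root such a node is active, hence enabled. By induction it belongs to the only enabled group of siblings at its height, and it must be the last active member of that group. Consequently at most $mB<s$ nodes are enabled.

Let $k\ge0$ be the last active node, and suppose that $k<N$. In preorder, the parent of $k+1$ is $k$ or a proper ancestor of $k$. In the first case $k+1$ is enabled, because $k$ has no active later sibling. In the second case $k+1$ is a sibling of a node on the path from the root to $k$. Every non-root node of this path is enabled, since an active node is enabled and an enabled node has an active parent. So $k+1$ is enabled in both cases. It is not active, and therefore $x_{k+1}=0$. Moreover $\Psi_{k+1}=\hat\psi_{\ell(k+1)}$, so Lemma \ref{lem:prof}(iii) and \eqref{grad} give
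\[
\lambda|g_{k+1}|\ge(1+3\delta)t-1 .
\]

If $\|x\|_0=s$, choose $i\in\supp(x)$ that is not an enabled node, and let
\[
u=x-x_i\mathbf e_i-\sinh(\lambda g_{k+1})\mathbf e_{k+1}\in S.
\]
By \eqref{conj}, \eqref{small} and $\phi^*(\phi'(x_i))\le|x_i|$,
\begin{align*}
r_\lambda(x)&\ge\lambda^{-1}\phi^*(\lambda g_{k+1})+g_ix_i-\lambda^{-1}\phi^*(\phi'(x_i))\\
&\ge\cosh\big((1+3\delta)t-1\big)-O\big(e^{(1+2\delta)t}\big)>1 .
\end{align*}
If $\|x\|_0<s$, the same computation applies without the terms in $i$. This contradiction shows that $N$ is active.
\end{proof}

\section{Lower Complexity Bounds}

\subsection{Arbitrary Algorithms}

We now hide the nodes of the tree among the $n$ coordinates.

\begin{theorem}[Lower bound]\label{th:low}
Let $h$ be the hyperbolic entropy. Let $\kappa=L/l>1$, $0<\lambda\le1/L$ and $m\ge1$ satisfy \eqref{cond}. There is an integer $C=C(\kappa,\lambda L,m)$ such that, for all $s>m$ and $n\ge s^C$, there is a finite family of $C^\infty$ functions $f_\pi\in\F_h(l,L)$ with indices $i_\pi$ having the following properties.
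\begin{enumerate}
\item[\rm(i)] $f_\pi(0)-\min_Sf_\pi\le Ls^C$.
\item[\rm(ii)] For the objective $f_\pi$, every $x\in S$ with $r_\lambda(x)\le L$ has $i_\pi\in\supp(x)$.
\item[\rm(iii)] Let $\pi$ be uniformly random. If an algorithm makes fewer than $\lfloor(s-1)/m\rfloor^m$ queries to $f_\pi$, then the support of its output contains $i_\pi$ with probability at most $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For an injection $\pi:\{1,\dots,N\}\to\{1,\dots,n\}$, let $f_\pi$ be the function \eqref{f} in which node $j$ owns $x_{\pi(j)}$. Put $i_\pi=\pi(N)$. Both $5QN^2$ and $se^{O(t)}$ are at most $s^C$ for a suitable $C$. By \eqref{grad}, $\|\nabla f_\pi(0)\|_\infty=O(t)$, so (i) follows from Lemma \ref{lem:basic}(ii) with $W=\emptyset$. Part (ii) is Lemma \ref{lem:last}.

For (iii), attach to a point query $x$ the set $\{i:x_i\ge2\}$, and to a subspace query the set $W$. Suppose first that this set has more than $2Q$ elements. For a point query, $Z>2Q$ near $x$, so $f_\pi=f_0$ near $x$. For a subspace query, the minimizer of $f_0$ on $\R^n_W$ has the entry $\sinh(b_0t)\ge2$ at every index of $W$. Hence $f_\pi=f_0$ near that point, and by convexity it also minimizes $f_\pi$ on $\R^n_W$. In both cases the answer does not depend on $\pi$, and we put $T=\emptyset$. Otherwise let $T$ be the attached set.

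Fix $k\le N$. On the open set $\{x:x_{\pi(j)}<2\text{ for all }j\ge k\}$, the functions $\theta_j$ and $I[\psi_{\ell(j)}-\psi](x_{\pi(j)})$ vanish for all $j\ge k$, because $X_1\ge2$ and $\sinh(\delta t)\ge2$. There all terms of $U$ with $j>k$ vanish, and $f_\pi$ is given by a formula that involves only $\pi(1),\dots,\pi(k)$. If the attached set misses $\pi(k),\dots,\pi(N)$, this open set contains the queried point or subspace. So there is an answering rule that uses only $\pi(1),\dots,\pi(k)$ and is correct whenever $T$ misses $\pi(k),\dots,\pi(N)$.

Fix the random seed of the algorithm, and simulate it by answering its $k$th query with this rule. Count the output as one further query, whose set $T$ is its support. This gives at most $N$ sets $T_k$. Each has at most $2Q$ elements and is determined by $\pi(1),\dots,\pi(k-1)$. Therefore
\[
\mathbb P\big(\pi(j)\in T_k\text{ for some }j\ge k\text{ and some }k\big)\le\frac{2QN^2}{n-N}\le\frac12 .
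\]
Outside this event the simulation coincides with the true run, and the support of the output misses $\pi(N)$. Averaging over the seed proves (iii).
\end{proof}

\begin{remark}\label{rem:m}
If $l/L^2<\lambda<1/L$, then $\kappa/(\kappa-1)\le e^{1/(\kappa-1)}$ shows that \eqref{cond} holds for
\[
m=\Big\lceil(\kappa-1)\ln\frac{(\kappa-1)\lambda L}{1-\lambda L}\Big\rceil .
\]
If $\lambda=1/L$, it holds for all $m$ and all $\kappa>1$. In that case, for $s\ge3$ and in sufficiently high dimension, $2^{\lfloor(s-1)/2\rfloor}$ queries are necessary.
\end{remark}

\subsection{Support Identification by BGPNP}

We recall the method of \cite{CHLY}, with parameters $\tau,\sigma>0$ and $\gamma\in(0,1)$. From $x^k$ it takes a Bregman projection step $u^k$. The step size is the first of $\tau,\tau\gamma,\tau\gamma^2,\dots$ that is at most $1/(L+\sigma)$ and decreases $f$ by at least $\sigma D_h(u^k,x^k)$. By Lemma \ref{lem:basic}(i) the first requirement implies the second, so the step size is a constant $\alpha$. If the support is unchanged or $\nabla f(u^k)$ is small, the method computes one Newton step $v^k$ from $u^k$ on $s$ coordinates containing $\supp(u^k)$. It sets $x^{k+1}=v^k$ if $f(v^k)\le f(u^k)-\sigma D_h(v^k,u^k)$, and $x^{k+1}=u^k$ in all other cases.

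We run the method from $x^0=0$, without a stopping test and with any fixed rule for choosing among tied indices. By \cite[Theorem 4.1]{CHLY}, the sequence $\{x^k\}$ converges if $h$ is strongly convex and $f\in\F_h(l,L)$ is $C^2$.

\begin{theorem}[Slow identification]\label{th:bgpnp}
Let $\kappa>1$, and let \eqref{cond} hold with $\lambda=\alpha$. Let $s>2m$, let $n=s^C$ with $C$ from Theorem \ref{th:low}, and put
\[
K=\Big\lfloor\tfrac12\lfloor(s-1)/m\rfloor^m\Big\rfloor-1 .
\]
There are a strongly convex $C^\infty$ separable kernel $h$ with Lipschitz gradient and a $C^\infty$ function $f\in\F_h(l,L)$ such that the limit $x^*$ of BGPNP satisfies $\|x^*\|_0=s$, $\supp(x^K)\ne\supp(x^*)$ and
\[
f(x^K)-f(x^*)\ge s^{-C}\big(f(x^0)-f(x^*)\big)>0 .
\]
\end{theorem}

\begin{proof}
First use the hyperbolic entropy. The point $x^K$ is computed from point queries at $x^0$ and at $u^k,v^k$ for $k<K$. These are at most $2K+1<B^m$ queries. By Theorem \ref{th:low}, some $f=f_\pi$ has $i_\pi\notin\supp(x^K)$, and then $r_\alpha(x^K)>1$.

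The points $x^k$ and $u^k$ of this run lie in a compact level set of $f$. The points $\nabla h^*(\nabla h(x^k)-\alpha\nabla f(x^k))$ and $v^k$ are then bounded too, the latter because $\nabla^2f$ is continuous and positive definite. Choose a smooth even convex function $\varrho$ that vanishes on a neighborhood of the closure of the set of all their coordinates, with $\varrho''=1$ outside a compact set. Add $\sum_i\varrho(x_i)$ to both $h$ and $f$. The new pair has the required regularity, satisfies the same relative bounds, and generates the same run. Hence $x^k\to x^*\in S$.

The two pairs agree near all these points and near $x^*$, so we continue with the original one. By Lemma \ref{lem:basic}(i), $r_\alpha(x^k)\le f(x^k)-f(x^{k+1})\to0$. As a supremum of continuous functions, $r_\alpha$ is lower semicontinuous. Thus $r_\alpha(x^*)=0$, and $i_\pi\in\supp(x^*)$. Also $f(x^K)-f(x^*)\ge r_\alpha(x^K)>1$, while $f(x^0)-f(x^*)\le s^C$.

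Finally, a stationary point with fewer than $s$ nonzero entries has zero gradient. Since $n>2Q$, the proof of Theorem \ref{th:low} shows that the unconstrained minimizer of $f$ has full support. Hence $\|x^*\|_0=s$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[\rm(i)] Take $\kappa=2$, $\sigma=10^{-4}L$ and $\tau=1/(L+\sigma)$. Since $2^{13}<10^4$, condition \eqref{cond} holds with $m=14$. The instances satisfy the hypotheses of the linear and quadratic convergence theorems of \cite{CHLY}, yet the support settles only after $\Omega(s^{14})$ iterations.
\item[\rm(ii)] Fix $l,L$ and the parameters of BGPNP as in Theorem \ref{th:bgpnp}. Suppose that $f(x^k)-f(x^*)\le n^{O(1)}(1-c_s)^k(f(x^0)-f(x^*))$ holds for all $k$ and all instances with this regularity, where $c_s$ depends only on $s$. Then $c_s=O(s^{-m}\ln s)$. Rates that deteriorate polynomially with $n$, or with the Euclidean condition number of $h$, are not excluded.
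\end{enumerate}
\end{remark}

\section{A Kernel-Independent Upper Bound}

In this section $h$ is any separable kernel, $f\in\F_h(1/\kappa,1)$, $0<\lambda<1$, and
\[
\eta=\frac{1-\lambda}{4\kappa}\le\frac14 .
\]
We replace the conditional Newton step of BGPNP by exact minimization on the selected coordinates. For the Euclidean kernel this is HTP \cite{Fou}.

\begin{algorithm}[H]
\caption{Bregman gradient projection with exact pursuit}\label{alg}
\begin{algorithmic}[1]
\State Choose $\Gamma_0$ with $|\Gamma_0|=s$. Set $x^0=z(\Gamma_0)$ and $k=0$.
\While{$r_\lambda(x^k)>0$}
\State Let $\Gamma_{k+1}$ index $s$ largest entries of $|\nabla h(x^k)-\lambda\nabla f(x^k)|$.
\State Set $x^{k+1}=z(\Gamma_{k+1})$ and $k=k+1$.
\EndWhile
\end{algorithmic}
\end{algorithm}

We call $|\phi'(x_i)|$ the \emph{level} of the index $i$ at $x$, and write $G_k=\|\nabla f(x^k)\|_\infty$. Step $k$ leads from $x^k$ to $x^{k+1}$.

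\subsection{Descent and Persistence of Large Coordinates}

\begin{lemma}\label{lem:desc}
An index that leaves $\Gamma_k$ at step $k$ has level at most $\lambda G_k$ at $x^k$. Moreover, for $k<k'$,
\begin{align}
f(x^k)-f(x^{k+1})&\ge(1-\lambda)\phi^*(G_k)>0,\label{d1}\\
f(x^k)-\min\nolimits_Sf&\le(s/\kappa)\,\phi^*(\kappa G_k),\label{d2}\\
f(x^k)-f(x^{k'})&\le\textstyle\sum_{j\in\Gamma_{k'}\setminus\Gamma_k}\phi^*(\phi'(x_j^{k'})).\label{d3}
\end{align}
\end{lemma}

\begin{proof}
Let $g=\nabla f(x^k)$, which vanishes on $\Gamma_k$. Since $r_\lambda(x^k)>0$, we have $G_k>0$ and $\Gamma_{k+1}\ne\Gamma_k$. By the selection rule, some entering index $j$ has $|g_j|=G_k$, and $|\phi'(x_i^k)|\le\lambda|g_j|$ whenever $i$ leaves and $j$ enters.

Obtain $u\in\R^n_{\Gamma_{k+1}}$ from $x^k$ by setting the leaving entries to zero and the entering entries to $-(\phi^*)'(g_j)$. Then $D_f\le D_h$ gives
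\[
f(x^{k+1})\le f(u)\le f(x^k)-\sum_{j\text{ enters}}\phi^*(g_j)+\sum_{i\text{ leaves}}\phi^*(\phi'(x_i^k)).
\]
Pair the leaving indices with the entering ones and use \eqref{conj} to get \eqref{d1}. Inequality \eqref{d2} is Lemma \ref{lem:basic}(ii). For \eqref{d3}, let $u$ be $x^{k'}$ with its entries outside $\Gamma_k$ set to zero. Then $f(x^k)\le f(u)\le f(x^{k'})+D_h(u,x^{k'})$.
\end{proof}

By \eqref{d1} no set $\Gamma_k$ repeats, so the algorithm stops at some $x^K$. Define
\[
J(x,x')=h(x)+h(x')-2h\Big(\frac{x+x'}2\Big).
\]
This quantity is symmetric and is a sum of nonnegative terms, one for each coordinate. The tangent inequality at $x'$ gives $J(x,x')\le D_h(x,x')$.

The key lemma says that the optimal level of a coordinate cannot drop substantially unless the point moves on the scale of a strictly higher level.

\begin{lemma}[Four-point inequality]\label{lem:four}
Let $w>0$, $\xi_1=(\phi^*)'(w)$ and $\xi_2=(\phi^*)'((1+\eta)w)$. Suppose that $\partial_jf(x)=\partial_jf(x')=0$, and that $j$ has level at least $w$ at $x$ and at most $\lambda(1+2\eta)w$ at $x'$. Then
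\[
J(x,x')\ge\tfrac12\eta w(\xi_2-\xi_1).
\]
\end{lemma}

\begin{proof}
After reflecting the $j$th coordinate, we may assume $x_j>0$. Let $p(\xi)$ and $q(\xi)$ be the values of $f$ at $x$ and $x'$ with the $j$th entry replaced by $\xi$. For $\xi\in[\xi_1,\xi_2]$, the relative bounds give
\begin{align*}
p'(\xi)&\le\max\{0,\phi'(\xi)-\phi'(x_j)\}\le\eta w,\\
q'(\xi)&\ge\big(\phi'(\xi)-\phi'(x_j')\big)/\kappa\ge(1-\lambda-2\eta)w/\kappa\ge2\eta w .
\end{align*}
Integrating $q'-p'$, we obtain
\[
\eta w(\xi_2-\xi_1)\le[p(\xi_1)+q(\xi_2)]-[p(\xi_2)+q(\xi_1)].
\]
The two pairs of points on the right have the same midpoint $o$. Since $f$ is convex, the second bracket is at least $2f(o)$. Since $h-f$ is convex and $h$ is separable, the first is at most
\[
2f(o)+J(x,x')+\phi(\xi_1)+\phi(\xi_2)-2\phi\Big(\frac{\xi_1+\xi_2}2\Big).
\]
The derivative $\phi'$ varies by $\eta w$ on $[\xi_1,\xi_2]$, so the last three terms add up to at most $\eta w(\xi_2-\xi_1)/2$. The claim follows.
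\end{proof}

Let $H(w)=w\,(\phi^*)'(w)$. This function is increasing on $[0,\infty)$, and convexity gives $\phi^*(w)\le H(w)\le\phi^*(2w)$. A \emph{window} is a block of consecutive iterates $x^{k_1},\dots,x^{k_2}$, and its \emph{drop} is $f(x^{k_1})-f(x^{k_2})$.

\begin{lemma}[Persistence]\label{lem:pers}
Let $w>0$ and $E=\eta^2H((1+\eta)w)/3$, and suppose that $sH(w)\le E$. In a window with drop at most $E$, an index that has level at least $w$ at some iterate stays in $\Gamma_k$ until the end of the window.
\end{lemma}

\begin{proof}
Write $H^+=H((1+\eta)w)=(1+\eta)w\xi_2$. Suppose the claim fails. Let $k'$ be the first step of the window at which some index $j$ leaves after having level at least $w$ at an iterate $x^k$ of the window, $k\le k'$.

If $G_{k'}\ge(1+2\eta)w$, then $\phi^*(G_{k'})\ge\eta w\xi_2$. By \eqref{d1}, step $k'$ alone would decrease $f$ by at least $4\eta^2w\xi_2>E$. So $G_{k'}<(1+2\eta)w$, and $j$ has level at most $\lambda(1+2\eta)w$ at $x^{k'}$. Since $j\in\Gamma_k\cap\Gamma_{k'}$ and $H(w)\le H^+/48$, Lemma \ref{lem:four} gives
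\begin{equation}\label{Jlow}
J(x^k,x^{k'})\ge\frac\eta2\Big(\frac{H^+}{1+\eta}-H(w)\Big)>\frac\eta3H^+ .
\end{equation}

Let $\bar x$ be $x^k$ with its entries outside $\Gamma_{k'}$ set to zero. By the choice of $k'$, the deleted entries have level below $w$. Hence $D_h(\bar x,x^k)\le s\phi^*(w)\le E$, and
\[
f(\bar x)\le f(x^k)+E\le f(x^{k'})+2E .
\]
Since $\bar x\in\R^n_{\Gamma_{k'}}$, relative strong convexity gives $D_h(\bar x,x^{k'})\le2\kappa E$. Each entry of $\bar x$ agrees with that of $x^k$ or that of $x^{k'}$. Therefore
\[
J(x^k,x^{k'})=J(\bar x,x^k)+J(\bar x,x^{k'})\le3\kappa E\le\frac\eta4H^+,
\]
which contradicts \eqref{Jlow}.
\end{proof}

\subsection{The Number of Iterations}

\begin{theorem}[Upper bound]\label{th:up}
Let $h$ be a separable kernel, $f\in\F_h(l,L)$, $\kappa=L/l$ and $0<\lambda<1/L$. From any $\Gamma_0$, Algorithm \ref{alg} stops at a $\lambda$-stationary point after at most
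\[
\Big(\frac{12\kappa s}{1-\lambda L}\Big)^{2M+3}\ \text{steps},\qquad\text{where }M=\Big\lceil\frac{5\kappa\ln(4\kappa)}{1-\lambda L}\Big\rceil .
\]
\end{theorem}

\begin{proof}
Put $R=s/\eta\ge4$. We have to show that $K\le(3R)^{2M+3}$.

\emph{Step 1: for each $g>0$, at most $R(3R)^{2M}$ steps have $G_k\in[g,2g)$.}
Mark the steps with $G_k\ge g$. Let $\nu(E)-1$ be the largest number of marked steps in a window with drop at most $E$.

Given $E'>0$, cut a window from left to right, ending a piece as soon as its drop exceeds $E'$. A completed piece has at most $\nu(E')$ marked steps, and the remainder has at most $\nu(E')-1$. So if every window with drop at most $E$ has at most $d$ completed pieces, then $\nu(E)\le(d+1)\nu(E')$. In particular,
\begin{equation}\label{add}
\nu(\beta E')\le\lceil\beta\rceil\,\nu(E')\qquad(\beta>0).
\end{equation}

Let $w>0$ and $E=\eta^2H((1+\eta)w)/3$. We claim that
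\begin{equation}\label{band}
\nu(E)\le(s+1)\,\nu(sH(w)).
\end{equation}
This is clear if $E<sH(w)$. Otherwise cut a window with drop at most $E$, using $E'=sH(w)$. By \eqref{d3}, each completed piece ends with an index of level above $w$ that was not in $\Gamma_k$ at the start of the piece. By Lemma \ref{lem:pers}, this index stays until the end of the window. These indices are therefore distinct and all belong to the last index set. So there are at most $s$ completed pieces, which proves \eqref{band}.

Combining \eqref{add} and \eqref{band}, we get
\[
\nu\big(sH((1+\eta)w)\big)\le\lceil3s/\eta^2\rceil(s+1)\,\nu(sH(w))\le(3R)^2\,\nu(sH(w)).
\]
Since $H(g/2)\le\phi^*(g)$, inequality \eqref{d1} gives $\nu(sH(g/2))\le1+s/(1-\lambda)\le R$. Since $\ln(1+\eta)\ge4\eta/5$, we have $(1+\eta)^M\ge4\kappa$. Applying the recursion $M$ times yields
\[
\nu(sH(2\kappa g))\le R(3R)^{2M}.
\]
By \eqref{d2}, the window from the first step with $G_k\in[g,2g)$ to $x^K$ has drop at most $sH(2\kappa g)$. This completes Step 1.

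\emph{Step 2: the numbers $G_0,\dots,G_{K-2}$ lie in at most $2sR$ such intervals.}
Let $x'=x^{K-1}$ and $k\le K-2$. Let $w$ be the largest level at $x'$ of an index in $\Gamma_{K-1}\setminus\Gamma_k$. By \eqref{d1}--\eqref{d3},
\[
(1-\lambda)\phi^*(G_k)\le s\phi^*(w),\qquad(1-\lambda)\phi^*(G_{K-1})\le s\phi^*(\kappa G_k).
\]
In view of \eqref{conj}, these imply $G_k\le Rw$ and $G_{K-1}\le RG_k$.

Let $V$ be the symmetric difference of $\Gamma_k$ and $\Gamma_{K-1}$, and let $d_i=|x_i'-x_i^k|$. Relative strong convexity gives
\[
\frac1\kappa\sum_{i\in V}d_i\phi'(d_i)\le\langle\nabla f(x')-\nabla f(x^k),x'-x^k\rangle\le RG_k\sum_{i\in V}d_i .
\]
Keep only the largest $d_i$ on the left, and use $|V|\le2s$ on the right. This gives $w\le\phi'(\max_{i\in V}d_i)\le2s\kappa RG_k\le R^2G_k$. Hence $G_k\in[R^{-2}w,Rw]$.

The number $w$ is one of at most $s$ positive levels of the fixed point $x'$. Each resulting range is covered by at most $3\log_2R+1\le2R$ intervals $[g,2g)$. This completes Step 2, and so
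\[
K\le1+2sR^2(3R)^{2M}\le(3R)^{2M+3}.\qedhere
\]
\end{proof}

The two bounds determine the order of the exponent.

\begin{theorem}[Query complexity]\label{th:main}
Fix $\lambda L\in(0,1)$. Let $\mathcal Q(s,\kappa)$ be the least number of queries with which, for every $n$ and every separable kernel $h$, some algorithm finds a $\lambda$-stationary point of each $f\in\F_h(L/\kappa,L)$ with probability greater than $1/2$. For all sufficiently large $\kappa$ and all $s\ge\kappa^2$,
\[
\mathcal Q(s,\kappa)=s^{\Theta(\kappa\ln\kappa)},
\]
with constants depending only on $\lambda L$.
\end{theorem}

\begin{proof}
The integer $m$ of Remark \ref{rem:m} satisfies $m\sim\kappa\ln\kappa$. Hence $\lfloor(s-1)/m\rfloor\ge s^{1/3}$ for large $\kappa$, and Theorem \ref{th:low} gives $\mathcal Q\ge s^{m/3}$. Algorithm \ref{alg} uses one subspace query per iterate, and $12\kappa/(1-\lambda L)\le s$ for large $\kappa$. So Theorem \ref{th:up} gives $\mathcal Q\le s^{4M+6}+1$.
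\end{proof}

\begin{remark}
For $h=\frac12\|\cdot\|^2$, inequalities \eqref{d1} and \eqref{d2} show that every step of Algorithm \ref{alg} multiplies $f-\min_Sf$ by at most $1-(1-\lambda L)/(\kappa s)$. This is the familiar argument for greedy methods; see \cite{SSZ}. Since $r_\lambda\le f-\min_Sf$, the accuracy required in Theorem \ref{th:low} is then reached with $O(s\ln s)$ queries for fixed $\kappa$ and $\lambda L<1$, in every dimension. So the growing exponent is caused by the kernel.
\end{remark}

The last example shows that Theorem \ref{th:up} fails for general kernels, where $\Gamma_{k+1}$ is taken from a maximizer in \eqref{res}.

\begin{example}
Let $s=1$, $0<\lambda<1$, $b=(1,0)$ and $a_1=(1,1)/\sqrt2$. Put $p_k=\langle b,a_k\rangle a_k$, and let $a_{k+1}$ be the unit vector along $(1-\lambda)p_k+\lambda b$. The angles between $a_k$ and $b$ are positive and strictly decreasing. Let
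\[
f(x)=h(x)=\tfrac12\Big\|\sum_{k=1}^nx_ka_k-b\Big\|^2+\tfrac\varepsilon2\|x\|^2,
\]
so that $l=L=1$. For $\varepsilon=0$ and $k<n$, the projection step from $z(\{k\})$ selects the line $\R a_j$ nearest to $(1-\lambda)p_k+\lambda b$. The only such index is $j=k+1$. By continuity the same holds for small $\varepsilon>0$. Started from $\{1\}$, the method therefore takes at least $n-1$ steps, although $s=\kappa=1$.
\end{example}

\section{Conclusions}

For separable kernels and a fixed $\lambda L<1$, the relative condition number controls the cost of sparse stationarity through the exponent. In the worst case over kernels and dimensions, that cost is $s^{\Theta(\kappa\ln\kappa)}$ for large $\kappa$ and $s\ge\kappa^2$. Higher derivatives, exact subspace minimization and randomization do not avoid it, and BGPNP can spend this long before its support settles.

Two questions remain open. Our upper bound needs exact pursuit steps, and we do not know a comparable global rate for BGPNP with a single conditional Newton step. In addition, as $\lambda L\to1$, the exponent grows like $\ln(1/(1-\lambda L))$ in the lower bound and like $1/(1-\lambda L)$ in the upper bound.

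\end{document}
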